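# Inertia in the modified extragradient method for inverse-monotone operators in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Song proved weak convergence of a two-step iteration for zeros of monotone, inverse-monotone operators, with nonincreasing memory coefficients in $[0,1)$. Their spaces are uniformly smooth and uniformly convex and have a weakly sequentially continuous duality mapping. We determine the spaces of this class in which their theorem extends to a constant negative coefficient, that is, to an inertial method. They are exactly the spaces whose Bregman distance is symmetric up to a constant factor. In these spaces the coefficients may vary arbitrarily in an explicit interval around $0$, and the hypothesis that every zero is a monotonicity pole can be dropped. In all the other spaces, some of which are two-dimensional, every constant inertia in $(0,1)$ produces a periodic orbit for some problem. Without weak continuity, the same characterization holds for convergence of the residuals to zero, and this covers $L^r$, $1<r<\infty$. For convergence of the residuals in unconstrained inverse-monotone problems, we determine the largest admissible inertia up to an absolute factor.

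**Keywords** Extragradient method · Inertial method · Inverse-monotone operators · Approximately symmetric Bregman distance · Weak convergence

**Mathematics Subject Classification (2020)** 47H05 · 47J25 · 46B20

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X\neq\{0\}$, and let $A:X\to X^*$. We are concerned with the problem

$$\text{find } v\in C \text{ such that } Av=0, \tag{1.1}$$

whose solution set we denote by $F$. Throughout, $X$ is uniformly smooth and uniformly convex. We fix $1<p<\infty$ and put $g=\frac1p\|\cdot\|^p$ and $J=g'$. The Bregman distance and the Bregman projection are

$$D(x,y)=g(x)-g(y)-\langle Jy,x-y\rangle,\qquad \Pi_Cy=\arg\min_{x\in C}D(x,y).$$

For $\alpha>0$ let

$$A_\alpha x=J^{-1}(Jx-\alpha Ax). \tag{1.2}$$

Following Butnariu and Resmerita [7], we call $A$ *inverse-monotone on $C$ with constant $\alpha$* if there is $v_0\in C$ such that $\langle Ax,A_\alpha x-v_0\rangle\ge0$ for all $x\in C$. Such a point $v_0$ is a *monotonicity pole*.

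The iteration $x_{n+1}=\Pi_CA_\alpha x_n$ was studied in [7]. A general theory of Bregman forward-backward iterations without memory is given by Bùi and Combettes [6]. Li and Song [12] added a memory term:

$$\begin{cases}x_0,x_1\in C,\\ z_n=J^{-1}\big((1-\beta_n)JA_\alpha x_n+\beta_nJA_\alpha x_{n-1}\big),\\ x_{n+1}=\Pi_Cz_n,\quad n=1,2,\dots\end{cases} \tag{1.3}$$

Their main result [12, Theorem 3.1] assumes that $p=2$, that $J$ is weakly sequentially continuous, that $\{\beta_n\}\subset[0,1)$ is nonincreasing, and that

**(LS)** $A$ is hemicontinuous, monotone and inverse-monotone on $C$ with constant $\alpha$, and every point of $F$ is a monotonicity pole.

It concludes that $\{x_n\}$ converges weakly to a point of $F$.

For $\beta_n<0$, the scheme (1.3) extrapolates instead of averaging and becomes an inertial method. In Hilbert spaces, Alvarez and Attouch [2] showed that the proximal point algorithm tolerates any constant inertia below $1/3$. Extensions are found in [3,13], and Combettes and Glaudin [8] treat averaging and inertia in one framework. For other Bregman distances, the results known to us either damp the inertia by a rule that depends on the iterates (see, e.g., [14]) or assume that $g$ is strongly convex with a Lipschitz gradient (see, e.g., [5]). The latter assumption is available only in spaces isomorphic to a Hilbert space.

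In this paper we find the exact condition on $X$ under which undamped inertia is possible. We call $X$ *approximately symmetric* if there is a constant $K$ such that

$$D(x,y)\le K\,D(y,x)\quad\text{for all }x,y\in X. \tag{1.4}$$

This inequality was studied by Kindermann [10], and the best value of $1/K$ is the symmetry coefficient of [4]. It holds if and only if the least constant $\Delta\in[1,\infty]$ in

$$D(x,z)\le\Delta\,\big(D(x,y)+D(y,z)\big)\quad\text{for all }x,y,z\in X \tag{1.5}$$

is finite. We prove the following.

1. If $X$ is approximately symmetric, the theorem of Li and Song holds for every $p$, every $b\in[0,1)$ and every sequence with $-(1-b)^2/(4\Delta^2)\le\beta_n\le b$. Moreover, a single monotonicity pole suffices (Theorem 3.1).
2. If $X$ is not approximately symmetric and $p=2$, then for every $\theta\in(0,1)$ there is a problem satisfying (LS) for which (1.3), with $\beta_n\equiv-\theta$, has a nonconstant periodic orbit (Theorem 3.2 and Corollary 3.2).
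3. For $p=2$ and $C=X$, the supremum of the constant inertias in $[0,1)$ that give $Ax_n\to0$ for all inverse-monotone operators lies between $1/(4\Delta)$ and $450/\Delta$ (Corollary 3.3).

We still use weak sequential continuity of $J$, but only to show that the weak cluster point is unique. Our numerical constants are not optimal, and for constrained problems we do not determine the exact order of the threshold between $\Delta^{-2}$ and $\Delta^{-1}$.

## 2 Preliminaries

We write $\|\cdot\|$ for the norms of both $X$ and $X^*$, and $\to$ and $\rightharpoonup$ for strong and weak convergence. The following facts are standard (see [1,7,15]).

The mapping $J$ is a strictly monotone bijection with $\langle Jx,x\rangle=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$. Both $J$ and $J^{-1}$ are uniformly continuous on bounded sets. The norm of $X^*$ has derivative $J^{-1}(\xi/\|\xi\|)$ at $\xi\ne0$. The sublevel sets of $D(v,\cdot)$ are bounded. For bounded sequences, $D(u_n,v_n)\to0$ implies $u_n-v_n\to0$. Finally,

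$$D(x,z)=D(x,y)+D(y,z)+\langle Jy-Jz,x-y\rangle, \tag{2.1}$$

$$D(v,\Pi_Cz)+D(\Pi_Cz,z)\le D(v,z)\quad\text{for } v\in C. \tag{2.2}$$

By (2.1), a point $v_0\in C$ is a monotonicity pole if and only if

$$D(v_0,A_\alpha x)+D(A_\alpha x,x)\le D(v_0,x)\quad\text{for all }x\in C. \tag{2.3}$$

Taking $x=v_0$ shows that every pole belongs to $F$.

Another consequence of (2.1) will be used repeatedly. If $\beta\in\mathbb R$ and $Jz=(1-\beta)Jy+\beta Jy'$, then for every $v\in X$,

$$(1-\beta)D(v,y)+\beta D(v,y')=D(v,z)+R,\qquad R=(1-\beta)D(z,y)+\beta D(z,y'). \tag{2.4}$$

**Lemma 2.1** *Let $t>0$. For $y,z\in X$ put $y_t=J^{-1}(Jy+t(Jy-Jz))$. Then $\Delta\le1+1/t$ if and only if $D(y,y_t)\le D(y,z)$ for all $y,z\in X$.*

*Proof* Apply (2.4) to the points $y,z$ with $\beta=-t$. The choice $v=y$ gives $R=-tD(y,z)-D(y,y_t)$. Hence, for every $x$,

$$(1+t)\big(D(x,y)+D(y,z)\big)-tD(x,z)=D(x,y_t)+D(y,z)-D(y,y_t).$$

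The minimum of the right side over $x$ is $D(y,z)-D(y,y_t)$. □

In finite dimensions, equivalences of the next kind are known from the theory of the Monge–Ampère equation [9]. We give a short dimension-free proof.

**Proposition 2.1** *$X$ is approximately symmetric if and only if $\Delta<\infty$. The least constant $K$ in (1.4) satisfies $K\le4\Delta^2$ and $\Delta\le1+4K^2$.*

*Proof* Suppose $\Delta<\infty$. Put $\lambda=1/(2\Delta)$ and $m=\lambda x+(1-\lambda)y$. Convexity gives $D(m,y)\le\lambda D(x,y)$, so (1.5) yields $D(x,y)\le2\Delta D(x,m)$. The function $\lambda D(x,\cdot)+(1-\lambda)D(y,\cdot)$ differs from $D(m,\cdot)$ by a constant, so its value at $m$ is at most its value at $x$. Thus $\lambda D(x,m)\le D(y,x)$, and $D(x,y)\le4\Delta^2D(y,x)$.

Suppose $K<\infty$, and note that $K\ge1$. Put $t=1/(4K^2)$ and $\lambda=t/(1+t)$. Then $Jy=(1-\lambda)Jy_t+\lambda Jz$, and (2.4) reads

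$$(1-\lambda)D(v,y_t)+\lambda D(v,z)=D(v,y)+R,\qquad R=(1-\lambda)D(y,y_t)+\lambda D(y,z).$$

Using first $v=y_t$ and then $v=z$, we get

$$R\le\lambda D(y_t,z)\le\lambda KD(z,y_t)=tK\big(D(z,y)+R\big)\le\tfrac14D(y,z)+\tfrac14R.$$

Therefore $D(y,y_t)\le(1+t)R\le D(y,z)$, and Lemma 2.1 applies. □

**Proposition 2.2** *Approximate symmetry does not depend on $p$. It holds in every closed subspace of a space $L^r(\mu)$, $1<r<\infty$.*

For $X=L^r$ and $p=r$, this is due to Kindermann [10].

*Proof* Let $d$ be the Bregman distance of $|\cdot|^p/p$ on $\mathbb R$. The quotient

$$\frac{d(a,a')}{(a-a')^2(|a|+|a'|)^{p-2}}$$

is homogeneous of degree $0$. By Taylor's formula it extends to a positive continuous function on $\mathbb R^2\setminus\{0\}$, so it lies between two positive constants. Hence $d$ satisfies (1.4). Integration gives (1.4) in $L^p(\mu)$ and its subspaces.

It remains to prove independence of $p$. For nonzero $x,y$ with normalizations $\hat x,\hat y$,

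$$D(x,y)=d(\|x\|,\|y\|)+\|x\|\,\|y\|^{p-1}D(\hat x,\hat y).$$

Here $D(\hat x,\hat y)=1-\langle J\hat y,\hat x\rangle\in[0,2]$ does not depend on $p$. Suppose (1.4) holds on the unit sphere. If $\frac12\le\|x\|/\|y\|\le2$, then $D(x,y)$ and $D(y,x)$ are comparable term by term. In all other cases both are comparable to $(\|x\|+\|y\|)^p$. So (1.4) holds on $X$, with some constant, if and only if it holds on the sphere. □

For $p=2$, let $\tau$ be the largest $t\ge0$ such that

$$\|\zeta-tw\|\le\|\zeta+w\|\quad\text{for all }\zeta,w\in X^*\text{ with }\langle w,J^{-1}\zeta\rangle=0. \tag{2.5}$$

The admissible values of $t$ form a closed interval containing $0$, and the choice $\zeta=0$ shows that $\tau\le1$.

**Proposition 2.3** *Let $p=2$. Then $\Delta\ge2$ and*

$$\frac1{\Delta-1}\le\tau\le\frac{225}{\Delta-1}.$$

*In particular, $\tau>0$ if and only if $X$ is approximately symmetric.*

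*Proof* For $y\in X$, $\zeta=Jy$ and $h\in X^*$, put

$$\varphi(s)=2D\big(y,J^{-1}(\zeta+sh)\big)=\|\zeta+sh\|^2-\|\zeta\|^2-2s\langle h,y\rangle.$$

By Lemma 2.1, $\Delta\le1+1/t$ if and only if $\varphi(-t)\le\varphi(1)$ for all $y$ and $h$. When $\langle h,y\rangle=0$, this inequality is (2.5). The lower bound and $\Delta\ge2$ follow.

For the upper bound we may assume $\tau>0$. Put $t=\tau/225$. We show that $\varphi(-t)\le\varphi(1)$. This is clear if $\zeta=0$, so by homogeneity let $\|\zeta\|=1$. Put $c=\langle h,y\rangle$ and $w=h-c\zeta$. Then $\langle w,y\rangle=0$ and

$$\varphi(s)=c^2s^2+\big[\|(1+cs)\zeta+sw\|^2-(1+cs)^2\big],$$

where the bracket is nonnegative.

Suppose $|c|\le\frac12$. The function $q(s)=\|\zeta+sw\|^2-1$ is convex and nonnegative, with $q(0)=0$ and $q(-\tau s)\le q(s)$. For $|s|\le1$ the bracket equals $(1+cs)^2q(s/(1+cs))$. Hence

$$\varphi(-t)\le c^2+\tfrac94q(-2t)\le c^2+\tfrac{27t}{4\tau}\,q(\tfrac23)\le c^2+\tfrac14q(\tfrac23)\le\varphi(1).$$

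Suppose $|c|>\frac12$, so that $H=\|h\|>\frac12$. We have $\varphi(1)\ge c^2\ge\frac14$. If $H\ge\frac52$, we also have $\varphi(1)\ge(\|\zeta+h\|-1)^2\ge(H-2)^2$. In either case $\varphi(1)\ge H^2/25$. On the other hand,

$$\varphi(-t)\le4tH+t^2H^2\le9tH^2\le H^2/25. \qquad\square$$

**Example 2.1** Let $X^*$ be $\mathbb R^2$ with the $\ell^2$ norm in the first and third quadrants and the $\ell^4$ norm in the other two. This norm is smooth and strictly convex, so $X$ satisfies all the assumptions on the space in [12]. Take $\zeta=(1,0)$ and $w=(0,-s)$ with $s>0$. Then

$$\|\zeta-tw\|=(1+t^2s^2)^{1/2},\qquad \|\zeta+w\|=(1+s^4)^{1/4}.$$

Letting $s\to0$ gives $\tau=0$. Thus $X$ is not approximately symmetric.

The weights $\pi_n$ in the next proof are, for $\beta_n\le0$, those of Attouch and Cabot [3]; see also [8].

**Lemma 2.2** *Let $b,\theta\ge0$ with $b+\theta<1$, and let $-\theta\le\beta_n\le b$. Let $a_n,P_n,Q_n$ be nonnegative numbers such that*

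$$r_n:=(1-\beta_n)a_n+\beta_na_{n-1}-a_{n+1}\ge P_n-Q_n,\qquad n\ge1.$$

*Suppose there are $c\ge0$ and $0\le\kappa<1-b-\theta$ with $\sum_{n\le N}Q_n\le c+\kappa\sum_{n\le N}P_n$ for all $N$. Then $\sum_n(P_n+Q_n)<\infty$ and $\{a_n\}$ converges.*

*Proof* Put $M=1/(1-\theta)$ and $m=(1-b-\theta)M$. Each map $s\mapsto1-\beta_ns$ sends $[m,M]$ into itself, and $1\in[m,M]$. Therefore the convergent series

$$\pi_n=1-\beta_n+\beta_n\beta_{n+1}-\beta_n\beta_{n+1}\beta_{n+2}+\cdots$$

satisfies $m\le\pi_n\le M$ and $\pi_n=1-\beta_n\pi_{n+1}$.

Let $L_n=\pi_na_n+(1-\pi_n)a_{n-1}$. Then $L_{n+1}=L_n-\pi_{n+1}r_n$. With $c'=|L_1|+Mc$, summation gives

$$L_{N+1}+(m-M\kappa)\sum_{n\le N}P_n\le c',\qquad m-M\kappa>0. \tag{2.6}$$

In particular $L_n\le c'$. This gives $a_n\le c'/m$ if $\pi_n\le1$, and $a_n\le\max\{c',a_{n-1}\}$ if $\pi_n>1$. Hence $\{a_n\}$ and $\{L_n\}$ are bounded. By (2.6), $\sum P_n<\infty$, and so $\sum Q_n<\infty$.

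The series $\sum\pi_{n+1}r_n$ has bounded partial sums and summable negative parts, so $\sum|r_n|<\infty$. Finally,

$$|a_{n+1}-a_n|\le\max\{b,\theta\}\,|a_n-a_{n-1}|+|r_n|,$$

which shows that $\sum|a_{n+1}-a_n|<\infty$. □

We call $A$ *demiclosed* if $u_n\in C$, $u_n\rightharpoonup u$ and $Au_n\to0$ imply $Au=0$. We shall work under either of the following conditions.

**(A1)** $A$ is demiclosed, and $D(v,A_\alpha x)\le D(v,x)$ for all $v\in F$ and $x\in C$.

**(A2)** $A$ is hemicontinuous and monotone on $C$, and $X$ is approximately symmetric.

**Lemma 2.3** *Let $A$ be inverse-monotone on $C$ with constant $\alpha$.*

(i) *Condition (A1) holds under (LS). It also holds if $D(A_\alpha x,A_\alpha y)\le D(x,y)$ for all $x,y\in C$.*

(ii) *Under (A1) or (A2), $A$ is demiclosed and there is $L\ge0$ such that*

$$D(v,A_\alpha x)\le D(v,x)+L\,D(A_\alpha x,x)\quad\text{for all }v\in F,\ x\in C. \tag{2.7}$$

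*Proof* Let $u_n\in C$, $u_n\rightharpoonup u$ and $Au_n\to0$, and let $v_0$ be a pole.

Suppose that $A$ is hemicontinuous and monotone on $C$. Monotonicity gives $\langle Av,v-u\rangle\ge0$ for all $v\in C$. Letting $v$ tend to $u$ along the segment $[u,v_0]$, we obtain $\langle Au,v_0-u\rangle\ge0$. Adding $\langle Au,A_\alpha u-v_0\rangle\ge0$ gives

$$\langle Ju-JA_\alpha u,u-A_\alpha u\rangle\le0.$$

Hence $Au=0$, and $A$ is demiclosed. Under (LS), condition (A1) now follows from (2.3). Under (A2), for $v\in F$ we have by (2.1)

$$D(v,A_\alpha x)=D(v,x)+D(x,A_\alpha x)-\alpha\langle Ax,x-v\rangle\le D(v,x)+K\,D(A_\alpha x,x).$$

Under (A1) we may take $L=0$. This proves (ii).

Finally, suppose that $A_\alpha$ does not increase $D$ on $C$. The inequality in (A1) is then immediate. Since $A_\alpha u_n-u_n\to0$, we have

$$\limsup_n\big(D(u_n,A_\alpha u)-D(u_n,u)\big)\le0.$$

By (2.1), this difference tends to $D(u,A_\alpha u)$. Hence $Au=0$. □

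## 3 Convergence theorems

Put $\Gamma=1$ if $C=X$, and $\Gamma=\Delta$ otherwise. Our condition on the coefficients is that, for some $b\in[0,1)$ and $\theta\ge0$,

$$-\theta\le\beta_n\le b\ \text{ for all }n,\qquad\text{and either}\quad\theta=0\quad\text{or}\quad 4\theta\,\Gamma\Delta\le(1-b)^2. \tag{3.1}$$

Thus $\theta>0$ is allowed exactly when $X$ is approximately symmetric. For a sequence generated by (1.3) we write

$$y_n=A_\alpha x_n,\qquad \sigma_n=D(y_{n+1},x_{n+1})+D(x_{n+1},z_n),$$

$$R_n=(1-\beta_n)D(z_n,y_n)+\beta_nD(z_n,y_{n-1}).$$

**Lemma 3.1** *Let $A$ be inverse-monotone on $C$ with constant $\alpha$, and let $\{x_n\}$ be generated by (1.3) under (3.1). Then $\{x_n\}$ and $\{y_n\}$ are bounded, $\sum_n(\sigma_n+|R_n|)<\infty$, $x_n-y_n\to0$ and $Ax_n\to0$.*

*Proof* Let $v_0$ be a pole and put $a_n=D(v_0,y_n)$. By (2.4), (2.2) and (2.3),

$$(1-\beta_n)a_n+\beta_na_{n-1}-a_{n+1}=D(v_0,z_n)+R_n-D(v_0,y_{n+1})\ge\sigma_n+R_n.$$

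We shall apply Lemma 2.2 with

$$P_n=\sigma_n+\max\{R_n,0\},\qquad Q_n=\max\{-R_n,0\}.$$

If $\theta=0$, then $Q_n=0$ and its hypotheses hold.

Let $\theta>0$. By (3.1), $\theta\Delta\le\frac14$ and $\theta\le(1-b)/4$. Put $d_n=D(y_n,y_{n-1})$. If $\beta_n=-t<0$, then (1.5) gives

$$R_n\ge(1+t-t\Delta)D(z_n,y_n)-t\Delta d_n\ge-\theta\Delta d_n.$$

Since $R_n\ge0$ when $\beta_n\ge0$, we have for all $n$

$$Q_n\le\theta\Delta d_n. \tag{3.2}$$

Next we bound $d_{n+1}$. We have $D(y_{n+1},z_n)\le\Gamma\sigma_n$. Indeed, this follows from (1.5) in general, and from $x_{n+1}=z_n$ when $C=X$. So (2.4) with $v=y_{n+1}$ yields

$$(1-\beta_n)d_{n+1}+\beta_nD(y_{n+1},y_{n-1})=D(y_{n+1},z_n)+R_n\le\Gamma P_n.$$

If $\beta_n\ge0$, this gives $(1-b)d_{n+1}\le\Gamma P_n$. If $\beta_n<0$, we use $D(y_{n+1},y_{n-1})\le\Delta(d_{n+1}+d_n)$ and obtain $\frac34d_{n+1}\le\Gamma P_n+\frac14d_n$. In both cases

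$$d_{n+1}\le\frac{4\Gamma}{3(1-b)}P_n+\frac13d_n.$$

Summing and using (3.2), we get

$$\sum_{n\le N}Q_n\le\theta\Delta\sum_{n\le N}d_n\le\frac32\theta\Delta d_1+\frac{2\theta\Gamma\Delta}{1-b}\sum_{n\le N}P_n.$$

The last coefficient is at most $(1-b)/2$, which is less than $1-b-\theta$. So Lemma 2.2 applies in this case too.

It follows that $\sum(\sigma_n+|R_n|)<\infty$ and that $\{a_n\}$ is bounded. Hence $\{y_n\}$ and $\{z_n\}$ are bounded, and by (2.2) so is $\{x_n\}$. Since $D(y_n,x_n)\to0$, we get $x_n-y_n\to0$ and $\alpha Ax_n=Jx_n-Jy_n\to0$. □

**Theorem 3.1** *Let $X$ be a uniformly smooth and uniformly convex Banach space, let $1<p<\infty$, and let $C\subset X$ be nonempty, closed and convex. Suppose that $A$ is inverse-monotone on $C$ with constant $\alpha$ and that (A1) or (A2) holds. Let $\{x_n\}$ be generated by (1.3) under (3.1). Then:*

(i) *$\{x_n\}$ is bounded, $Ax_n\to0$, all weak cluster points of $\{x_n\}$ lie in $F$, and $\lim_nD(v,x_n)$ exists for every $v\in F$.*

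(ii) *If $J$ is weakly sequentially continuous, then $\{x_n\}$ converges weakly to a point $u\in F$, which is the unique minimizer of $v\mapsto\lim_nD(v,x_n)$ on $F$.*

*Proof* The first three assertions of (i) follow from Lemmas 3.1 and 2.3. Let $v\in F$ and $a_n=D(v,y_n)$. By (2.4), (2.2) and (2.7),

$$(1-\beta_n)a_n+\beta_na_{n-1}-a_{n+1}\ge-|R_n|-L\sigma_n.$$

The right side is summable, so Lemma 2.2 with $P_n=0$ shows that $\{a_n\}$ converges. Since the sequences are bounded and $x_n-y_n\to0$, the numbers $D(v,x_n)$ converge to the same limit.

For (ii), let $u,u'$ be weak limits of subsequences of $\{x_n\}$. By (i),

$$\langle Jx_n,u-u'\rangle=D(u',x_n)-D(u,x_n)+g(u)-g(u')$$

converges. Computing its limit along the two subsequences gives $\langle Ju-Ju',u-u'\rangle=0$. Thus $u=u'$ and $x_n\rightharpoonup u$. Then $Jx_n\rightharpoonup Ju$, and (2.1) gives

$$\lim_nD(v,x_n)=D(v,u)+\lim_nD(u,x_n).$$

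The last assertion follows. □

By Lemma 2.3(i), the case $p=2$, $\theta=0$, $b=\beta_1$ contains Theorems 3.1 and 3.3 of [12].

Condition (A2) covers problems excluded by (LS) even on the real line. Take $p=2$, $C=[0,2]$, $\alpha=1$ and $Ax=2\max\{x-1,0\}$. Then $F=[0,1]$, while $0$ is the only pole.

**Corollary 3.1** *Let $X=L^r(\mu)$ with $1<r<\infty$, so that $\Delta<\infty$. Let $A$ be hemicontinuous, monotone and inverse-monotone on $C$ with constant $\alpha$. Let $0\le b<1$ and $-(1-b)^2/(4\Delta^2)\le\beta_n\le b$. Then the sequence (1.3) is bounded, $Ax_n\to0$, and every weak cluster point solves (1.1). The sequence converges weakly if the solution is unique, or if $X=\ell^r$ and $p=r$.*

*Proof* Propositions 2.1 and 2.2 give (A2) and (3.1). On $\ell^r$ with $p=r$, the mapping $J$ acts coordinatewise and is weakly sequentially continuous. □

We turn to the converse. Periodic orbits have been used before to disprove convergence of momentum methods in Euclidean space [11]. The orbit below arises from the shape of the dual unit sphere. It drifts slowly along an arc of the sphere and is then thrown back along the chord.

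**Theorem 3.2** *Let $X$ be uniformly smooth and uniformly convex, let $p=2$ and $\alpha=1$, and let $\tau<\theta<1$. Then there are a continuous operator $A:X\to X^*$ and a compact convex set $C\ni0$ with the following properties.*

(a) *For some $c_0>0$ and all $x\in X$, we have $\langle Ax,A_1x\rangle\ge0$ and $\langle Ax,x\rangle\ge c_0\|x\|^2$.*

(b) *$A$ is monotone on $C$. Consequently (LS) holds, with $F=\{0\}$.*

(c) *For $\beta_n\equiv-\theta$ and suitable $x_0,x_1\in C$, the sequence (1.3) is periodic and nonconstant, and $Ax_n\not\to0$. The same sequence is generated when $C$ is replaced by $X$.*

*Proof* **Step 1: the chord.** Since $\theta>\tau$, there are $\zeta,w\in X^*$ with

$$\langle w,J^{-1}\zeta\rangle=0,\qquad\|\zeta-\theta w\|>\|\zeta+w\|=1.$$

Clearly $w\neq0$, and $\zeta\ne0$ because $\theta<1$. Hence $\zeta$ and $w$ span a plane $E\subset X^*$. Put

$$\ell(s)=\zeta+sw,\qquad\nu(s)=\|\ell(s)\|,$$

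$$f(s)=\nu'(s)=\big\langle w,J^{-1}(\ell(s)/\nu(s))\big\rangle,\qquad h(s)=\nu(s)f(s)=\langle w,J^{-1}\ell(s)\rangle.$$

The functions $\nu$ and $\nu^2$ are strictly convex. So $f$ and $h$ are continuous and strictly increasing, and $f(0)=h(0)=0$. There is $t\in(0,\theta)$ with $\nu(-t)=\nu(1)=1$. Fix $\delta\in(0,1)$ so small that the numbers

$$l=(1-\theta)t-\theta\delta,\qquad k=\theta(1-\delta)-\delta$$

satisfy $0<l<t<k$.

**Step 2: a slow rotation.** Let $Sx=\langle w,x\rangle\zeta-\langle\zeta,x\rangle w$. For $\gamma,\varepsilon\in(0,1)$ put

$$B=\varepsilon(S+\gamma J).$$

This operator is continuous and monotone, and

$$\langle Bx,x\rangle=\varepsilon\gamma\|x\|^2,\qquad\|Bx\|\le\varepsilon(\|S\|+1)\|x\|.$$

Thus $\langle Bx,y\rangle\ge0$ whenever $\|y-x\|\le\gamma\|x\|/(\|S\|+1)$. Since $J^{-1}$ is homogeneous and uniformly continuous on bounded sets, there is $\rho=\rho(\gamma)\in(0,1]$ such that

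$$\|Jy-Jx\|\le\rho\|x\|\quad\Longrightarrow\quad\langle Bx,y\rangle\ge0. \tag{3.3}$$

We shall take $\gamma$ small, and then $\varepsilon\le\gamma\rho(\gamma)$ small depending on $\gamma$. All constants below are independent of $\gamma$ and $\varepsilon$.

Let $V(\xi)=-SJ^{-1}\xi-\gamma\xi$, a continuous vector field on $E$. Define points of $E$ by $\eta_{-1}=\ell(\delta)$, $\eta_0=\ell(-l)$ and

$$\xi_i=\eta_{i-1}+\theta(\eta_{i-1}-\eta_{i-2}),\qquad\eta_i=\xi_i-BJ^{-1}\xi_i=\xi_i+\varepsilon V(\xi_i),\qquad i\ge1. \tag{3.4}$$

For $u_i=\eta_i-\eta_{i-1}$ and $i\ge1$ we have

$$u_i=\theta^iu_0+\varepsilon\sum_{j=1}^i\theta^{i-j}V(\xi_j),\qquad\xi_{i+1}-\xi_i=(1+\theta)u_i-\theta u_{i-1}. \tag{3.5}$$

As long as $\|\xi_j\|\le2$ for $j\le i$, this gives $\xi_{i+1}-\xi_i=\theta^{i+1}u_0+O(\varepsilon)$.

Let $i_0=\lceil\varepsilon^{-1/2}\rceil$. We have $u_0=-(l+\delta)w$ and $l+\frac{\theta}{1-\theta}(l+\delta)=t$. Also, the segment $\ell([-t,-l])$ lies in the unit ball. By induction,

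$$\operatorname{dist}\big(\xi_i,\ell([-t,-l])\big)=O(\sqrt\varepsilon)\quad(1\le i\le i_0),\qquad\xi_{i_0}=\ell(-t)+O(\sqrt\varepsilon). \tag{3.6}$$

For $\xi=a\zeta+a'w$ with $a>0$, put $s(\xi)=a'/a$, and write $s_i=s(\xi_i)$. Let $\Omega$ be the compact set of such $\xi$ with $-2\le s(\xi)\le2$ and $\frac12\le\|\xi\|\le2$. With $x=J^{-1}\xi$, the derivative of $s(\cdot)$ at $\xi$ in the direction $V(\xi)$ is

$$\frac{a\langle\zeta,x\rangle+a'\langle w,x\rangle}{a^2}=\frac{\|\xi\|^2}{a^2}=\nu(s(\xi))^2\ge\|\zeta\|^2.$$

The derivative of the norm in the same direction is $-\gamma\|\xi\|$.

Suppose that $i\ge i_0$ and $\xi_{i_0},\dots,\xi_i\in\Omega$. In the sum in (3.5), the indices $j\ge i-i_0/2$ satisfy $\xi_j=\xi_i+O(\sqrt\varepsilon)$. The remaining terms, together with $\theta^iu_0$, are $O(\theta^{i_0/2})=o(\varepsilon)$. The same applies to $u_{i-1}$. By uniform continuity of $V$,

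$$\xi_{i+1}-\xi_i=\frac{\varepsilon}{1-\theta}\big(V(\xi_i)+o(1)\big)\quad\text{as }\varepsilon\to0,$$

uniformly in $i$. Hence, for $\varepsilon$ small depending on $\gamma$, there is a constant $c\ge1$ such that

$$\varepsilon/c\le s_{i+1}-s_i\le c\varepsilon,\qquad\big|\|\xi_{i+1}\|-\|\xi_i\|\big|\le c\gamma\varepsilon. \tag{3.7}$$

For small $\gamma$, induction using (3.6) and (3.7) now shows that the points remain in $\Omega$ up to the first index $I>i_0$ with $s_I\ge1$. It also gives

$$I=O(1/\varepsilon),\qquad s_I=1+O(\varepsilon),\qquad\|\xi_i\|=1+O(\gamma+\sqrt\varepsilon)\quad(i_0\le i\le I). \tag{3.8}$$

From now on, limits and the symbol $o(1)$ refer to $\gamma\to0$, which forces $\varepsilon\to0$.

**Step 3: closing the orbit.** Choose $N$ to maximize $f(s_i)-\sqrt\gamma\,\varepsilon i$ over $i_0\le i\le I$. Then

$$f(s_N)-f(s_i)\ge\sqrt\gamma\,\varepsilon(N-i)\qquad(i_0\le i\le N). \tag{3.9}$$

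Moreover $f(s_I)-O(\sqrt\gamma)\le f(s_N)\le f(s_I)$. Hence $s_N\to1$, and both $\xi_N$ and $\eta_{N-1}$ tend to $\ell(1)$.

Discard the points with index greater than $N$. Redefine $\eta_N$, and define $\xi_0$, by

$$\eta_N:=\ell(\delta)=\eta_{-1},\qquad\xi_0:=\eta_N+\theta(\eta_N-\eta_{N-1}).$$

Then $\xi_0\to\ell(-k)$. The first relation in (3.4) now holds for all $i$, with indices read modulo $N+1$.

Put $v_i=J^{-1}\xi_i$ for $0\le i\le N$. The second relation in (3.4) can fail only at the indices $j\in\{0,N\}$. The defects $w_j=\xi_j-Bv_j-\eta_j\in E$ satisfy

$$w_0\to-(k-l)w,\qquad w_N\to(1-\delta)w.$$

We claim that, for small $\gamma$,

$$\langle w_j,v_j\rangle>\max\{0,\langle w_j,v_i\rangle\}\qquad\text{for }j\in\{0,N\}\text{ and } i\ne j. \tag{3.10}$$

Consider first $j=0$. We have $\langle w,v_0\rangle\to h(-k)$. By (3.6)–(3.8) and $f(-t)=h(-t)$, we have $\langle w,v_i\rangle\ge h(-t)-o(1)$ uniformly in $i\ge1$. Since $h(-k)<h(-t)<0$, the claim holds for $j=0$.

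Now let $j=N$. We have $\langle w,v_N\rangle\to h(1)>0$, whereas $\langle w,v_i\rangle\le h(-l)+o(1)$ for $0\le i<i_0$. It remains to treat $i_0\le i<N$. Write

$$w_N-\tfrac12(1-\delta)w=\mu(w+\kappa\zeta),\qquad\text{where }\mu>0\text{ and }\kappa\to0.$$

For $|s|\le2$ and small $\kappa$, the vector $\ell(s)$ is a positive multiple of $\zeta+s'(w+\kappa\zeta)$, where $s'=s/(1-\kappa s)$ increases with $s$. Therefore

$$\big\langle w+\kappa\zeta,\ J^{-1}(\ell(s)/\nu(s))\big\rangle=\frac{d}{ds'}\,\|\zeta+s'(w+\kappa\zeta)\|$$

is a nondecreasing function of $s$. With $\hat v_i=v_i/\|v_i\|$, this and (3.9) give

$$\langle w_N,\hat v_N-\hat v_i\rangle\ge\tfrac12(1-\delta)\big(f(s_N)-f(s_i)\big)\ge\tfrac12(1-\delta)\sqrt\gamma\,\varepsilon(N-i).$$

Using (3.7) and $\|v_N\|\ge\frac12$, we obtain

$$\begin{aligned}\langle w_N,v_N-v_i\rangle&=\|v_N\|\langle w_N,\hat v_N-\hat v_i\rangle+(\|v_N\|-\|v_i\|)\langle w_N,\hat v_i\rangle\\&\ge\Big(\tfrac14(1-\delta)\sqrt\gamma-c\gamma\|w_N\|\Big)\varepsilon(N-i).\end{aligned}$$

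This is positive for small $\gamma$, and (3.10) follows.

**Step 4: the operator.** As $\lambda$ runs through $[0,1]$, the limit of $\xi_j-\lambda w_j$ runs through $\ell([\delta,1])$ if $j=N$, and through $\ell([-k,-l])$ if $j=0$. On the first segment $h\ge h(\delta)>0$, and on the second $h\le h(-l)<0$. By uniform continuity there are therefore constants $r,c_1>0$ with the following property for all small $\gamma$. The open balls $U_0,U_N$ of radius $r$ about $v_0,v_N$ are disjoint, and

$$\langle w_j,x\rangle\ge c_1,\qquad\big\langle w_j,J^{-1}(Jx-Bx-\lambda w_j)\big\rangle\ge c_1\qquad(x\in U_j,\ 0\le\lambda\le1). \tag{3.11}$$

Let $C$ be the convex hull of $0,v_0,\dots,v_N$. By (3.10), $w_j$ attains its maximum over this compact set only at $v_j$. So there is a continuous nondecreasing function $\psi_j:\mathbb R\to[0,1]$ such that $\psi_j(\langle w_j,x\rangle)$

- equals $1$ at $x=v_j$;
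- vanishes at the other points $v_i$;
- vanishes at every $x\in C$ with $\|x-v_j\|\ge r/2$.

Let $\chi_j:X\to[0,1]$ be continuous, equal to $1$ on the ball of radius $r/2$ about $v_j$, and equal to $0$ outside $U_j$. Define

$$Ax=Bx+\sum_{j\in\{0,N\}}\chi_j(x)\,\psi_j(\langle w_j,x\rangle)\,w_j.$$

This operator is continuous. On $C$ the factors $\chi_j$ can be omitted, so $A$ is monotone on $C$.

We verify (a). For any $x$ we can write $Ax=Bx+\lambda w_j$ with $\lambda\in[0,1]$, where $\lambda=0$ unless $x\in U_j$. By (3.11), $\langle Ax,x\rangle\ge\varepsilon\gamma\|x\|^2$. Put $y=A_1x$. Since $\varepsilon\le\gamma\rho$, we have $\|Bx\|\le\rho\|x\|/2$ for small $\gamma$.

If $\lambda\|w_j\|\le\rho\|x\|/2$, then $\langle Bx,y\rangle\ge0$ by (3.3) and $\lambda\langle w_j,y\rangle\ge0$ by (3.11). Otherwise $x\in U_j$, and the first inequality in (3.11) gives $\lambda\ge c_2\rho$ for a constant $c_2>0$. In that case

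$$\langle Ax,y\rangle\ge c_1c_2\rho-O(\varepsilon)\ge\rho\,\big(c_1c_2-O(\gamma)\big)>0$$

for small $\gamma$. This proves (a). In particular, $0$ is the only zero of $A$ and is a pole, so (b) holds as well.

Finally, $JA_1v_i=\eta_i$ for $0\le i\le N$ by construction. Start (1.3) from $x_0=v_0$ and $x_1=v_1$. Since the first relation in (3.4) holds cyclically, the sequence runs periodically through $v_0,\dots,v_N$. Every $z_n$ is one of these points and lies in $C$, so the projection never acts. As $v_0\ne v_N$ and $Av_N\neq0$, assertion (c) follows. □

**Corollary 3.2** *Let $X$ be uniformly smooth and uniformly convex, and let $p=2$. The following are equivalent.*

(i) *$X$ is approximately symmetric.*

(ii) *For every $b\in[0,1)$ there is $\theta>0$ such that $Ax_n\to0$ for every problem satisfying (LS), all starting points and all sequences $\{\beta_n\}\subset[-\theta,b]$.*

(iii) *There is $\theta\in(0,1)$ such that, with $\beta_n\equiv-\theta$, we have $Ax_n\to0$ for every problem satisfying (LS) and all starting points.*

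*If $J$ is weakly sequentially continuous, the equivalence remains true when "$Ax_n\to0$" is replaced by "$\{x_n\}$ converges weakly to a solution of (1.1)".*

*Proof* Proposition 2.1 and Theorem 3.1 show that (i) implies (ii), and (ii) clearly implies (iii). If (i) fails, then $\tau=0$ by Proposition 2.3. Theorem 3.2 then contradicts both versions of (iii). □

**Corollary 3.3** *Let $X$ be uniformly smooth and uniformly convex, let $p=2$, and let $C=X$. Let $\theta^*$ be the supremum of those $\theta\in[0,1)$ for which (1.3), with $\beta_n\equiv-\theta$, gives $Ax_n\to0$ for every $\alpha>0$, every $A$ that is inverse-monotone on $X$ with constant $\alpha$, and all starting points. Then, with $1/\infty=0$,*

$$\frac1{4\Delta}\le\theta^*\le\tau\le\frac{450}{\Delta}.$$

*Proof* The first inequality is Lemma 3.1 with $b=0$ and $\Gamma=1$. The second is Theorem 3.2. The third follows from Proposition 2.3, since $\Delta\ge2$. □

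## References

1. Alber, Ya.I.: Metric and generalized projection operators in Banach spaces: properties and applications. In: Kartsatos, A.G. (ed.) Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 15–50. Marcel Dekker, New York (1996)
2. Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. **9**, 3–11 (2001)
3. Attouch, H., Cabot, A.: Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. Math. Program. **184**, 243–287 (2020)
4. Bauschke, H.H., Bolte, J., Teboulle, M.: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. **42**, 330–348 (2017)
5. Boţ, R.I., Csetnek, E.R., László, S.C.: An inertial forward-backward algorithm for the minimization of the sum of two nonconvex functions. EURO J. Comput. Optim. **4**, 3–25 (2016)
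6. Bùi, M.N., Combettes, P.L.: Bregman forward-backward operator splitting. Set-Valued Var. Anal. **29**, 583–603 (2021)
7. Butnariu, D., Resmerita, E.: Bregman distances, totally convex functions, and a method for solving operator equations in Banach spaces. Abstr. Appl. Anal., Art. ID 84919 (2006)
8. Combettes, P.L., Glaudin, L.E.: Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods. SIAM J. Optim. **27**, 2356–2380 (2017)
9. Forzani, L., Maldonado, D.: On geometric characterizations for Monge–Ampère doubling measures. J. Math. Anal. Appl. **275**, 721–732 (2002)
10. Kindermann, S.: A note on the approximate symmetry of Bregman distances. J. Convex Anal. **26** (2019)
11. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)
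12. Li, L., Song, W.: A modified extragradient method for inverse-monotone operators in Banach spaces. J. Glob. Optim. **44**, 609–629 (2009)
13. Maingé, P.-E.: Convergence theorems for inertial KM-type algorithms. J. Comput. Appl. Math. **219**, 223–236 (2008)
14. Reich, S., Tuyen, T.M., Sunthrayuth, P., Cholamjiak, P.: Two new inertial algorithms for solving variational inequalities in reflexive Banach spaces. Numer. Funct. Anal. Optim. **42**, 1954–1984 (2021)
15. Schöpfer, F., Louis, A.K., Schuster, T.: Nonlinear iterative methods for linear ill-posed problems in Banach spaces. Inverse Probl. **22**, 311–329 (2006)
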